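\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{Numerical rank as a matching problem:\\ sharp asymptotics in generic charts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A field $G(\lambda\phi)$ has rank one in a chart whose coordinate surfaces are level sets of $\phi$. We determine its numerical rank in a generic smooth chart, to leading order as $\lambda\to\infty$, in every dimension and for every unfolding. The answer is read from a bipartite graph whose vertices are the positions and local frequencies of the rows and of the columns. We show four things. First, in every smooth chart, the rank for a band-limited profile is asymptotically at most $(\lambda/2\pi)^p$ times the least volume of a vertex cover of this graph, where $p$ is the number of variables on the smaller side. Second, in a generic chart, the rescaled singular values of a thin ridge with any Schwartz profile converge. The limit is given by a concave maximization over matchings when the two sides have equally many variables, and by an explicit integral otherwise. This gives the asymptotic $\varepsilon$-rank for every fixed $\varepsilon$. Third, in a generic chart the cover bound is attained, both in the worst case over band-limited profiles and for a single ridge which fills the band, at polynomially small tolerances. Fourth, the formula prices misalignment. In the plane, the leading coefficient is proportional to a small defect. In higher dimensions, a generic defect, however small, costs the full resolution of the level coordinate. Some hypothesis on the chart is necessary: for a circle, the rank is at most half of what the formula predicts.
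\end{abstract}

\section{Introduction}\label{sec:intro}

A thin ridge along a coordinate line has rank one. If the ridge is tilted or bent, its numerical rank grows without bound as it becomes thinner. Tran and Truong~\cite{TT} asked which geometric properties of a chart $X$ govern this growth. For a field which factors through a level function $\phi$, they bounded the rank in terms of the \emph{defect}, the variation of $\phi$ along the coordinate surfaces. Their bounds are effective when the defect is small compared with the width of the profile, and they list lower bounds as an open problem.

We treat the opposite regime, in which the chart is fixed and the profile has width $1/\lambda\to0$. This is the regime of sharp fronts, where the rank is large. Write $\Psi=\phi\circ X$, and separate $p$ of the variables from the remaining $q\ge p$. For generic $\Psi$, we prove that the worst-case rank over profiles $G$ of unit bandwidth obeys
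\begin{equation}\label{eq:law}
\text{numerical rank of }G(\lambda\Psi)\ \sim\ \cM\,\Bigl(\frac{\lambda}{2\pi}\Bigr)^{p},
\end{equation}
where $\cM$ is the least volume of a vertex cover of a graph built from $\nabla\Psi$.

The model for~\eqref{eq:law} is a classical fact about sparse matrices. If the nonzero entries are algebraically independent, then the rank is the least number of rows and columns which contain them all. By K\H onig's theorem, this is also the size of a largest matching~\cite{Edmonds}. Our field is neither sparse nor made of independent entries, since it is determined by one function of one variable. However, it becomes sparse when expanded in wave packets, and a generic geometry does the work of independence.

The paper has four contributions, which occupy Sections~\ref{sec:upper}--\ref{sec:cost}.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{Covers bound the rank} (Section~\ref{sec:upper}). In every smooth chart, a vertex cover yields a low-rank approximation for all band-limited profiles at once, with error smaller than any power of $1/\lambda$ (Proposition~\ref{prop:upper}).
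\item \emph{The singular values of a ridge} (Section~\ref{sec:spectrum}). In a generic chart, we find the limit of the whole sequence of singular values, for any Schwartz profile, including the Gaussian (Theorem~\ref{thm:spectrum}). When $p=q$, the limit solves an entropy-regularized matching problem between rows and columns.
\item \emph{Covers determine the rank} (Section~\ref{sec:lower}). In a generic chart, the bound of (1) is sharp, with its constant, at polynomially small tolerances (Theorem~\ref{thm:main}).
\item \emph{The cost of misalignment} (Section~\ref{sec:cost}). In the plane, we compute $\cM$ to first order in the defect, and we bound it from below at a peak of $\phi$, uniformly over charts. In dimension $d$, one generic curved front already has tensor-train ranks of order $\lambda^{\min(k,d-k)}$ (Corollaries~\ref{cor:defect}--\ref{cor:tt}).
\end{enumerate}

Several ingredients are known. The operator calculus is that of semiclassical Fourier integral operators~\cite{GS,Zworski,DZ}. A tree also governs the spectrum of a sum of rotations of the sphere~\cite{LPS}, through the same counting of closed walks. The link between spectra of trees and matchings goes back to Heilmann and Lieb~\cite{HL}. Its use for ranks is in~\cite{BLS}, and its variational form is in~\cite{Vontobel,Lelarge}. Lemma~\ref{lem:tree} adapts that form to a continuum of weighted trees. What we add is the identification of the singular values of a field in a chart with this matching problem, and the law~\eqref{eq:law} which follows from it.

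\emph{Related work.} Counting singular values by a volume in phase space is the principle behind Landau's theorem for bilinear phases~\cite{Landau}, and behind the shadow formula for the degrees of freedom of a radiating system~\cite{Gustafsson}. Orders of growth are known for smooth and weakly singular kernels~\cite{BS}, and there are upper and lower bounds for high-frequency Green's functions~\cite{EZ}. An $O(\lambda)$ bound for an oblique edge appears in~\cite{Futon}. The new difficulty in our setting is that each row frequency meets several column frequencies, and conversely. When $p=q$, the volume of neither side gives the rank in general. To our knowledge, no sharp formula was available in this situation. Methods such as~\cite{DV} search for coordinates of low rank, and~\eqref{eq:law} gives the leading term of their objective for the fields considered here.

\emph{Scope and outline.} All results are asymptotic in $\lambda$ for a fixed smooth chart. The lower bounds assume an explicit condition, which we prove to be generic, and which symmetric fields can violate. Section~\ref{sec:graph} defines the graph and states the main theorem. Section~\ref{sec:discussion} discusses symmetry and open problems. Appendix~\ref{app} holds three longer proofs.

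\section{The graph of a chart}\label{sec:graph}

This section fixes the setting, defines the cover number, and states the main result.

Let $1\le p\le q$, and let $Q=Q_1\times Q_2\subset\RR^p\times\RR^q$ be a closed box, with points $z=(x,y)$. Let $\Psi$ be real and smooth on an open neighborhood $\cO$ of $Q$. Its level sets are called \emph{leaves}. We regard a function on $Q$ as a kernel with rows $x$ and columns $y$, and $\|\cdot\|$ is its $L^2$, or Hilbert--Schmidt, norm. As in~\cite{TT}, $r_\varepsilon(U)$ is the least rank of a kernel within $\varepsilon\|U\|$ of $U$. For a continuous kernel, the normalized singular values of the sampled matrix converge to those of the kernel as a uniform grid is refined.

\emph{Notation.} We put $n_\lambda=(\lambda/2\pi)^p$ and $\widehat G(\tau)=\int G(s)e^{-i\tau s}\,ds$. The Lebesgue measure of a set $S$ is $|S|$. A profile is \emph{band-limited} if $\widehat G$ is supported in $[-1,1]$.

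\subsection{The cover number}

The field $G(\lambda\Psi)$ is a superposition of the waves $e^{i\lambda\tau\Psi}$. Near a point $z$, such a wave is a plane wave in $x$ times a plane wave in $y$. We record this by an edge.

\begin{definition}[Graph and cover number]\label{def:graph}
An \emph{edge} is a pair $e=(z,\tau)\in Q\times\RR$. It joins the \emph{row vertex} and the \emph{column vertex}
\[
\pi_1(e)=\bigl(x,\ \tau\nabla_x\Psi(z)\bigr)\in\RR^{2p},\qquad
\pi_2(e)=\bigl(y,\ -\tau\nabla_y\Psi(z)\bigr)\in\RR^{2q}.
\]
For a set of levels $L$, either finite or all of $\RR$, let $E_L=\{(z,\tau):\Psi(z)\in L,\ |\tau|\le1\}$. A \emph{cover} of $E_L$ is a pair of measurable sets $S_1\subset\RR^{2p}$, $S_2\subset\RR^{2q}$ such that every $e\in E_L$ has $\pi_1(e)\in S_1$ or $\pi_2(e)\in S_2$. If $p<q$, we require $S_2=\emptyset$. The \emph{cover number} is
\[
\cM_L=\inf\bigl(|S_1|+|S_2|\bigr).
\]
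\end{definition}

Thus, for $p<q$, the cover number is the volume of $\pi_1(E_L)$. For $p=q$, the two sides compete.

\subsection{Acyclic charts}

Call a point \emph{regular} if $\nabla_x\Psi\ne0$ and the matrix
\begin{equation}\label{eq:bordered}
\begin{pmatrix}0&\nabla_y\Psi^{\mathsf T}\\ \nabla_x\Psi&\partial_x\partial_y\Psi\end{pmatrix}
\end{equation}
has rank $p+1$. For $p=q$, the modulus $J$ of its determinant is the rotational curvature of Phong and Stein~\cite{PS}. In the plane, $J=|\Psi_x\Psi_y|$, so a point is regular when its leaf is oblique to both axes.

Two distinct regular points are \emph{row-linked} if they have the same $x$ and parallel vectors $\nabla_x\Psi$. They are \emph{column-linked} if they have the same $y$ and parallel vectors $\nabla_y\Psi$. A \emph{closed bolt} is a cyclic sequence of distinct points whose links are alternately of the two kinds. In the plane, it is a closed path of vertical and horizontal segments, as in the theory of approximation by sums $f(x)+g(y)$~\cite{DS}.

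\begin{definition}[Acyclicity]\label{def:acyclic}
A countable set of levels $D$ is \emph{acyclic} if the following hold, with almost every point understood in surface measure on $Q\cap\Psi^{-1}(D)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each $c\in D$ is a regular value of the restriction of $\Psi$ to every face of $Q$, including $Q$ itself, and almost every point is regular.
\item If $p=q$, almost no point lies on a closed bolt in $Q\cap\Psi^{-1}(D)$. If $p<q$, almost no point is column-linked to another point of this set.
\end{enumerate}
The function $\Psi$ is \emph{acyclic} if almost every point of $Q$ is regular and some dense set of levels is acyclic.
\end{definition}

\begin{proposition}[Acyclicity is generic]\label{prop:generic}
For a residual, hence dense, set of $\Psi\in C^\infty(\cO)$, almost every point of $Q$ is regular and the set of rational levels is acyclic.
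\end{proposition}

The proof is a dimension count (Appendix~\ref{app:generic}). If $\nabla\Psi\ne0$ on $Q$, then every small perturbation of $\Psi=\phi\circ X$ comes from a small perturbation of $X$, obtained by moving along the gradient. In this sense, a generic chart is acyclic.

\subsection{The main theorem}

Let $R(\lambda,\varepsilon)$ be the least $r$ with the following property: for every real band-limited $G$ with $|G|\le1$, the field $G(\lambda\Psi)$ is within $L^2$ distance $\varepsilon$ of a kernel of rank at most $r$.

\begin{theorem}[The rank is the cover number]\label{thm:main}
Fix $N\ge1$, and let $\lambda\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every smooth $\Psi$, we have $\limsup R(\lambda,\lambda^{-N})/n_\lambda\le\cM_\RR$.
\item If $\Psi$ is acyclic, then $R(\lambda,\lambda^{-N})/n_\lambda\to\cM_\RR>0$.
\item Suppose that $\{0\}$ is acyclic and that its leaf meets $Q$. Let $G$ be a real Schwartz function whose Fourier transform is nonzero exactly on $(-1,1)$. If $\varepsilon_\lambda\to0$ and $\varepsilon_\lambda\ge\lambda^{-N}$, then
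\[
r_{\varepsilon_\lambda}\bigl(G(\lambda\Psi)\bigr)/n_\lambda\to\cM_{\{0\}}>0 .
\]
\end{enumerate}
\end{theorem}

The limits depend neither on $N$ nor, in (iii), on the shape of the profile. They are properties of the chart and the foliation alone.

\section{Covers bound the rank}\label{sec:upper}

Here we turn a cover into a low-rank approximation. No hypothesis on $\Psi$ is needed beyond smoothness.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\delta>0$. For large $\lambda$ and every band-limited $G$ with $|G|\le1$, the field $G(\lambda\Psi)$ is within $O(\lambda^{-\infty})$ of a kernel of rank at most $(\cM_\RR+\delta)n_\lambda$, uniformly in $G$. For a fixed band-limited Schwartz function $G$, the same holds with $\cM_{\{0\}}$ in place of $\cM_\RR$.
\end{proposition}

\begin{proof}
The idea is to use local Fourier bases on each side, and to keep only the frequencies which lie in the cover.

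\emph{Step 1: the subspaces.} Let $L=\RR$ or $\{0\}$, and let $K=Q\cap\Psi^{-1}(L)$. By outer regularity, there is a cover by bounded open sets whose volume is as close to $\cM_L$ as we like. By compactness, there is $\beta>0$ such that, for $z\in K$ and $|\tau|\le1+\beta$, at least one of the two vertices $\pi_i(z,\tau)$ has its $\beta$-neighborhood in $S_i$.

Tile $\RR^p$ by cubes of side $\ell\ll\beta$. Enlarge each by a factor $1+\delta'$ to a cube $I_i$, and take a smooth partition of unity $\chi_i$ supported in the interiors of the $I_i$. Let $V_1$ be spanned by the functions $1_{I_i}(x)e^{i\lambda\xi\cdot x}$, where $\lambda\xi$ is in the Fourier lattice of $I_i$ and $I_i\times B(\xi,\ell)\subset S_1$. To each such function, associate the product of the unenlarged cube with the lattice cell of $\xi$. For large $\lambda$, these products are disjoint subsets of $S_1$, each of volume $(1+\delta')^{-p}/n_\lambda$. Hence,
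\[
\dim V_1\le(1+\delta')^p|S_1|\,n_\lambda .
\]
Define $I'_j$, $\chi'_j$, and $V_2$ in the same way from $S_2$, with the opposite sign in the exponent. If $p<q$, then $V_2=\{0\}$. Every element of the linear space $V=V_1\otimes L^2+L^2\otimes V_2$ has rank at most $\dim V_1+\dim V_2$.

\emph{Step 2: one wave.} Suppose that $I_i\times I'_j$ contains a point $z_0\in K$, and let $|\tau|\le1+\beta$. Suppose that the $\beta$-neighborhood of $\pi_1(z_0,\tau)$ lies in $S_1$; the other case is symmetric. Expand $\chi_i\chi'_je^{i\lambda\tau\Psi}$ in a Fourier series in $x\in I_i$. If $\ell$ is small, then every frequency $\xi$ omitted from $V_1$ satisfies $|\xi-\tau\nabla_x\Psi|\ge\beta/4$ throughout $I_i\times I_j'$. Integration by parts bounds its coefficient by $C_k\lambda^{-k}(1+|\xi|)^{-k}$ for every $k$.

Let $\chi$ be the sum of $\chi_i\chi_j'$ over the boxes which meet $K$. Then $\chi=1$ near $K$, and $\chi e^{i\lambda\tau\Psi}$ is within $O(\lambda^{-\infty})$ of $V$, uniformly in $|\tau|\le1+\beta$.

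\emph{Step 3: superposition.} Choose $k$ with $\widehat k\in C_c^\infty(-1-\beta,1+\beta)$ equal to one near $[-1,1]$, so that $G=G*k$. In this convolution, truncate $G$ to $|s|\le\lambda(1+\max_Q|\Psi|)$. Since $k$ decays rapidly, we obtain on $Q$
\[
G(\lambda\Psi)=\int_{|\tau|\le1+\beta}c(\tau)e^{i\lambda\tau\Psi}\,d\tau+O(\lambda^{-\infty}),\qquad |c(\tau)|\le C\lambda .
\]
Thus, $\chi G(\lambda\Psi)$ is within $O(\lambda^{-\infty})$ of $V$. If $L=\RR$, then $\chi=1$ on $Q$. If $L=\{0\}$ and $G$ is Schwartz, then $(1-\chi)G(\lambda\Psi)=O(\lambda^{-\infty})$. Finally, a real kernel has a real best approximation of each rank, so the use of complex bases costs nothing.
\end{proof}

\section{The singular values of a ridge}\label{sec:spectrum}

In this section, we compute the limit of all singular values of a finite family of thin ridges. The profile need not be band-limited.

Let $D$ be a finite acyclic set, $G$ a real Schwartz function, and $b$ a smooth amplitude. Put
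\[
U_\lambda=b\sum_{c\in D}G\bigl(\lambda(\Psi-c)\bigr),\qquad a_0(z,\tau)=b(z)\widehat G(\tau).
\]
Let $\Lambda$ be the manifold of edges $(z,\tau)$ such that $z$ is a regular interior point of $Q$, $\Psi(z)\in D$, $\tau\ne0$, and $a_0(z,\tau)\ne0$. We assume that $\Lambda$ is nonempty. It carries the measure $d\nu=dS\,d\tau/|\nabla\Psi|$, where $dS$ is surface measure on the leaves.

Suppose that $p=q$. The map $(x,y,\tau)\mapsto(x,\tau\nabla_x\Psi,\Psi)$ has Jacobian $\pm\tau^{p-1}J$, and so does its column analogue. Hence, $\pi_1$ and $\pi_2$ are local diffeomorphisms on $\Lambda$, and they pull back Lebesgue measure to the same measure $\mu$. We define $\mu$ and the edge weight $w$ by
\[
d\mu=|\tau|^{p-1}J\,d\nu,\qquad w^2\,d\mu=|a_0|^2\,d\nu .
\]
In particular, for an integrable function $k$ on edges,
\begin{equation}\label{eq:transport}
\int_\Lambda k\,d\mu=\int_{\text{rows}}\sum_{e\ni v}k(e)\,dv=\int_{\text{columns}}\sum_{e\ni v}k(e)\,dv .
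\end{equation}
A \emph{matching} is a compactly supported measurable function $m:\Lambda\to[0,1]$ whose load $\bar m(v)=\sum_{e\ni v}m(e)$ is at most one at almost every vertex. For $t>0$, we put
\begin{equation}\label{eq:bethe}
\cB_t(m)=\int_\Lambda\Bigl[m\log\frac{w^2}{t^2m}+(1-m)\log(1-m)\Bigr]d\mu-\int(1-\bar m)\log(1-\bar m)\,dv ,
\end{equation}
where the last integral is over both rows and columns. This is the Bethe free energy of the monomer--dimer model~\cite{Vontobel,Lelarge}.

Suppose that $p<q$. Near each edge, some $p$ of the coordinates of $y$ make the corresponding minor of~\eqref{eq:bordered} nonzero. Hence, $\pi_1$ is a submersion and $\pi_2$ is an immersion on $\Lambda$. Let $\rho$ be the density of the push-forward of $|a_0|^2\nu$ by $\pi_1$.

\begin{theorem}[Limit of the singular values]\label{thm:spectrum}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U_\lambda$, and put
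\[
s_\lambda(u)=2\pi\,(\lambda/2\pi)^{(p+1)/2}\,\sigma_{\lceil u n_\lambda\rceil},\qquad u>0 .
\]
Then $s_\lambda$ converges in $L^2(0,\infty)$ to the unique nonincreasing $s\ge0$ such that, for all $t>0$,
\begin{equation}\label{eq:spectrum}
\int_0^\infty\log\Bigl(1+\frac{s(u)^2}{t^2}\Bigr)du=
\begin{cases}
\displaystyle\sup_{m\ \mathrm{matching}}\cB_t(m),&p=q,\\[3mm]
\displaystyle\int_{\RR^{2p}}\log\Bigl(1+\frac{\rho(v)}{t^2}\Bigr)dv,&p<q .
\end{cases}
\end{equation}
Consequently, for each $0<\varepsilon<1$, we have $r_\varepsilon(U_\lambda)/n_\lambda\to u_\varepsilon$, where $u_\varepsilon$ is defined by $\int_{u_\varepsilon}^\infty s^2=\varepsilon^2\int_0^\infty s^2$.
\end{theorem}

The proof has two parts. First, the moments of the singular values count closed walks in the graph. Second, the graph is a forest, and the spectrum of a forest is determined by its matchings.

\subsection{The operators}

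For $a\in C_c^\infty(\Lambda)$, let $a_c$ be the part of $a$ on the leaf $c$. Extend it smoothly to nearby $z$, with compact support in the interior of $Q$, without enlarging its support on the leaf. Define the kernel
\[
T_a(x,y)=(\lambda/2\pi)^{(p+1)/2}\sum_{c\in D}\int e^{i\lambda\tau(\Psi(z)-c)}a_c(z,\tau)\,d\tau .
\]
The same formula with $a_c=a_0$ gives $T_{a_0}=2\pi(\lambda/2\pi)^{(p+1)/2}U_\lambda$ on $Q$. Use $\lambda(\Psi-c)$ as a coordinate across each leaf. Then dominated convergence and Plancherel's theorem give
\begin{equation}\label{eq:isometry}
n_\lambda^{-1}\langle T_a,T_{a'}\rangle\to\int_\Lambda a\,\overline{a'}\,d\nu .
\end{equation}
By Definition~\ref{def:acyclic}(a), this also holds when $a$ or $a'$ is $a_0$.

Now let $p=q$. Call an open set $\Omega\subset\Lambda$ \emph{simple} if $\pi_1$ and $\pi_2$ are injective on it. Put $\alpha=a/(|\tau|^{p-1}J)^{1/2}$, and similarly for $\alpha'$ and $\alpha_i$. For $f\in C_c^\infty(\RR^{2p})$, let $\Op(f)$ be the standard quantization with parameter $1/\lambda$. We write $\equiv$ for equality up to an operator of norm $O(1/\lambda)$ and trace norm $O(n_\lambda/\lambda)$.

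\begin{lemma}[Semiclassical calculus; {\cite[\S2.2]{DZ}, \cite[Ch.~8]{GS}, \cite{Zworski}}]\label{lem:calculus}
Let $p=q$, and let $a,a'\in C_c^\infty(\Omega)$ with $\Omega$ simple.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $T_a$ and $\Op(f)$ have norm $O(1)$ and trace norm $O(n_\lambda)$. Also, $\Op(f)\Op(f')\equiv\Op(ff')$, $\tr\Op(f)=n_\lambda\int f$, and $\|\Op(f)\|^2=n_\lambda\int|f|^2$.
\item $\Op(f)T_a\equiv T_{(f\circ\pi_1)a}$ and $T_a\Op(f)\equiv T_{(f\circ\pi_2)a}$.
\item $T_aT_{a'}^*\equiv\Op\bigl((\alpha\overline{\alpha'})\circ\pi_1^{-1}\bigr)$ and $T_{a'}^*T_a\equiv\Op\bigl((\alpha\overline{\alpha'})\circ\pi_2^{-1}\bigr)$.
\item Let $P=T_{a_1}T_{a_2}^*\cdots T_{a_{2k}}^*$. If no walk with successive edges in $\supp a_1,\dots,\supp a_{2k}$ leads from $\supp f$ to $\supp f'$, then $\Op(f)P\Op(f')\equiv0$.
\end{enumerate}
The estimates are uniform in smooth compact families, and a change of the extension of $a$ does not change $T_a$ modulo $\equiv$.
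\end{lemma}

To see that the cited calculus applies, note that the phase $\tau(\Psi-c)$ is nondegenerate, vanishes on its critical set, and parametrizes the canonical transformation $\pi_1\circ\pi_2^{-1}$ over $\Omega$. Thus, $T_a$ has the form~\cite[(2.8)]{DZ}, and the products in (iii) are pseudodifferential. Their symbols are identified by multiplying by $\Op(f)$, taking the trace, and using (ii) and~\eqref{eq:isometry}. Part (iv) is the composition rule for wavefront sets.

\subsection{Closed walks and trees}

Still with $p=q$, fix $a\in C_c^\infty(\Lambda)$. The edges with $a\ne0$ form a graph of bounded degree, since $\supp a$ is compact. On each component, let $A$ be the Hermitian adjacency operator whose entry from the row $\pi_1(e)$ to the column $\pi_2(e)$ is $\alpha(e)$. Let $N_a$ be the finite measure on $[0,\infty)$ obtained by integrating, over the row vertices $v\in\pi_1(\supp a)$, the spectral measure of $|A|$ at $v$.

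\begin{lemma}[Moments count closed walks]\label{lem:moments}
The component of almost every vertex is a tree. Furthermore, for every $k\ge1$,
\[
n_\lambda^{-1}\tr(T_aT_a^*)^k\to\int\sigma^{2k}\,dN_a(\sigma).
\]
\end{lemma}

\begin{lemma}[Spectrum of a forest]\label{lem:tree}
Let $\cB^a_t$ be~\eqref{eq:bethe} with $|\alpha|$ in place of $w$. Then
\[
\int\log(1+\sigma^2/t^2)\,dN_a(\sigma)=\max_m\cB_t^a(m),
\]
where $m$ ranges over the matchings which vanish where $a=0$. Furthermore, for every matching $m$,
\begin{equation}\label{eq:entropy}
\cB_t(m)\ge\int_\Lambda m\log(w^2/t^2)\,d\mu .
\end{equation}
\end{lemma}

The proofs are in Appendices~\ref{app:moments} and~\ref{app:tree}.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
The idea is to approximate $a_0$ by amplitudes to which the calculus applies.

\emph{Step 1: the reduction.} Put $s^a_\lambda(u)=\sigma_{\lceil un_\lambda\rceil}(T_a)$. Singular values are $1$-Lipschitz from the Hilbert--Schmidt norm to $\ell^2$~\cite{Mirsky}. Thus, by~\eqref{eq:isometry},
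\[
\limsup_{\lambda\to\infty}\|s_\lambda-s^a_\lambda\|_{L^2}\le\|a_0-a\|_{L^2(\nu)} .
\]
Suppose that $a_j\to a_0$ in $L^2(\nu)$, and that each $s_\lambda^{a_j}$ has a limit $s^{a_j}$ in $L^2$. Then the $s^{a_j}$ form a Cauchy sequence, and $s_\lambda$ converges to its limit $s$. The left side of~\eqref{eq:spectrum} is continuous in $s\in L^2$. It also determines $s$, since its derivative in $1/t^2$ gives the Stieltjes transform of the distribution of $s^2$ under $s^2du$.

To obtain the limit of $s_\lambda^a$, it suffices that $T_a$ be uniformly bounded in operator norm and that the moments $n_\lambda^{-1}\tr(T_aT_a^*)^k$, $k\ge1$, converge to those of a finite measure of compact support. Indeed, by polynomial approximation, the normalized counting function of the singular values then converges at each positive point of continuity. Hence, $s_\lambda^a$ converges almost everywhere to the decreasing rearrangement of that measure. The case $k=1$ gives convergence of the norms, and so convergence in $L^2$.

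\emph{Step 2: the case $p=q$.} Take $a_j=\chi_ja_0$, where $\chi_j\in C_c^\infty(\Lambda)$, $0\le\chi_j\le1$, and $\chi_j=1$ on any given compact set for large $j$. By Lemmas~\ref{lem:moments} and~\ref{lem:tree}, the left side of~\eqref{eq:spectrum} is $\lim_j\max\cB_t^{a_j}$. We have $\cB^{a_j}_t(m)\le\cB_t(m)$, with equality once $\chi_j=1$ on $\supp m$. Hence, the limit is $\sup\cB_t$.

\emph{Step 3: the case $p<q$.} In a compact subset of $\Lambda$, consider the edges which share their column vertex with another edge of that subset. They form a compact set, because $\pi_2$ is locally injective, and a null set, by Definition~\ref{def:acyclic}(b). Therefore, we can approximate $a_0$ by amplitudes $a$ such that $\pi_2$ is injective on $\supp a$.

Split such an $a$ into pieces with small supports, and let $a',a''$ be two of them. If their supports are disjoint, then so are their images under $\pi_2$. The integral over $(y,\tau',\tau'')$ in the kernel of $T_{a'}T_{a''}^*$ then has no stationary point, so this kernel is $O(\lambda^{-\infty})$. If the supports meet, then we can write $y=(y',y'')\in\RR^p\times\RR^{q-p}$ so that, for each fixed $y''$, both supports lie in one simple set for the variables $(x,y')$. The product $T_{a'}T_{a''}^*$ is the integral over $y''$ of the corresponding products for these slices. We apply Lemma~\ref{lem:calculus}(iii) to each slice, integrate, and sum over the pieces. This gives
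\[
T_aT_a^*\equiv\Op(\rho_a),
\]
where $\rho_a$ is the density of the push-forward of $|a|^2\nu$ by $\pi_1$. Thus, the moments converge to $\int\rho_a^k$. Finally, $\rho_a\to\rho$ in $L^1$ as $a\to a_0$ in $L^2(\nu)$.

\emph{Step 4: the $\varepsilon$-rank.} The tails $\int_u^\infty s_\lambda^2$ converge uniformly to $\int_u^\infty s^2$, which is strictly decreasing as long as it is positive. This gives the last assertion.
\end{proof}

\subsection{Planar examples}

If a planar leaf is a graph $y=k(x)$, then it has no row links, so condition (b) of Definition~\ref{def:acyclic} holds automatically. If $k$ is also strictly monotone, then the edges are pairwise disjoint, and the maximization in~\eqref{eq:spectrum} can be done edge by edge. It gives $\int\log(1+w^2/t^2)\,d\mu$, so $s$ is the decreasing rearrangement of $w$.

\begin{example}[A monotone front]\label{ex:monotone}
Let $\Psi$ be the signed distance near a strictly monotone curve satisfying (a), and let $\theta$ be the angle of its tangent with an axis. Then $J=\frac12|\sin2\theta|$, and
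\[
\cM_{\{0\}}=\int|\sin2\theta|\,dS .
\]
For a straight Gaussian ridge $G(s)=e^{-s^2}$ of length $\ell$, with $b=1$, Theorem~\ref{thm:spectrum} gives
\[
r_\varepsilon\sim\frac{\lambda}{2\pi}\,B\,\ell\,|\sin2\theta|,\qquad\operatorname{erfc}(B/\sqrt2)=\varepsilon^2 .
\]
As a check, take instead the amplitude $e^{-v^2}$, with $v$ the distance along the ridge, and let the box exhaust the plane. The formula becomes $\frac12\lambda|\sin2\theta|\ln(1/\varepsilon)$. For $\lambda=5$, $\theta=30^\circ$, and $\varepsilon=10^{-10}$, this is $49.9$. The rank reported for this rotated Gaussian in~\cite[Fig.~1]{TT} is $50$.
\end{example}

\section{Covers determine the rank}\label{sec:lower}

We now deduce Theorem~\ref{thm:main}. As $t\to0$, the leading part of~\eqref{eq:bethe} is the mass of the matching, and duality converts matchings into covers. These covers work only almost everywhere, and only on countably many leaves. A second lemma removes both restrictions.

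Throughout, $b=1$, and $\widehat G$ is nonzero exactly on $(-1,1)$. We write $\Lambda_c$ for the set of edges with $0<|\tau|<1$ over the regular interior points of the leaf $c$.

\begin{lemma}[K\H onig duality]\label{lem:konig}
Let $p=q$, and let $D$ be countable. Let $m_*<\infty$ be the supremum of $\int m\,d\mu$ over the matchings on finitely many of the leaves in $D$. Then there are sets $S_1,S_2$ with $|S_1|+|S_2|\le m_*$ which cover almost every edge of each $\Lambda_c$, $c\in D$.
\end{lemma}

\begin{proof}
Let $K$ be a compact set of edges in finitely many $\Lambda_c$. For functions $m$ on $K$ and $f_i$ on $\pi_i(K)$, all with values in $[0,1]$, consider
\[
\int f_1+\int f_2+\int_Km\,(1-f_1\circ\pi_1-f_2\circ\pi_2)\,d\mu .
\]
This is separately affine and weakly continuous on weakly compact convex subsets of $L^2$. By the minimax theorem~\cite{Sion} and~\eqref{eq:transport},
\[
\min_{f_1,f_2}\Bigl[\int f_1+\int f_2+\int_K(1-f_1\circ\pi_1-f_2\circ\pi_2)_+\,d\mu\Bigr]
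=\max_m\Bigl[\int_K m\,d\mu-\int(\bar m-1)_+\,dv\Bigr].
\]
On the right, divide $m(e)$ by the largest of $1$ and the loads of its two vertices. This gives a matching and loses mass at most $\int(\bar m-1)_+$. Thus, the common value is at most $m_*$. On the left, add to $f_1(v)$ the deficits $(1-f_1\circ\pi_1-f_2\circ\pi_2)_+$ of all edges at $v$, and truncate at one. We obtain
\[
f_1\circ\pi_1+f_2\circ\pi_2\ge1\ \text{ a.e. on }K,\qquad\int f_1+\int f_2\le m_* .
\]

Now let $K$ increase to $\bigcup_{c\in D}\Lambda_c$. The functions $f_i$ are supported in a fixed bounded set, and both inequalities pass to weak limits in $L^2$. For each $\vartheta\in(0,1)$, the sets $S_1=\{f_1\ge\vartheta\}$ and $S_2=\{f_2\ge1-\vartheta\}$ cover almost every edge. Their total volume, averaged over $\vartheta$, is $\int f_1+\int f_2$. Hence, some $\vartheta$ works.
\end{proof}

\begin{lemma}[From almost every edge to every edge]\label{lem:clean}
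Let $D$ be acyclic. Let either $L=D$ be finite, or $L=\RR$ with $D$ dense and almost every point of $Q$ regular. Suppose that $S_1,S_2$ cover almost every edge of each $\Lambda_c$, $c\in D$, and that $S_2=\emptyset$ if $p<q$. Then $\cM_L\le|S_1|+|S_2|$.
\end{lemma}

\begin{proof}
Let $W_i$ be the set of Lebesgue density points of the complement of $S_i$. Call an edge \emph{bad} if $\pi_i(e)\in W_i$ for $i=1,2$. If $p<q$, we drop all conditions on $\pi_2$ in this proof. We use the fact that a submersion pulls back density points to density points.

\emph{Step 1: no edge of $\Lambda_c$, $c\in L$, is bad.} Both projections are submersions on $\Lambda_c$. Thus, if one edge is bad, then the bad edges have positive measure in $\Lambda_c$. Parametrize the nearby leaves smoothly in $c$. The pull-back of a bounded function under a smooth family of submersions varies continuously in $L^1_{\rm loc}$. Hence, the bad edges also have positive measure in $\Lambda_{c'}$ for all $c'$ near $c$, and so for some $c'\in D$. Almost all of them are uncovered, which is a contradiction.

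\emph{Step 2: the remaining edges.} The set $E_L$ is a manifold with corners, by Definition~\ref{def:acyclic}(a) in the finite case. Extend it slightly to a manifold without boundary. Suppose that $e\in E_L$ is bad and that the projections are submersions at $e$ on this manifold. Then the bad edges have density one at $e$, while $E_L$ has positive density there. Almost every edge of $E_L$ lies in some $\Lambda_c$, so this contradicts Step~1.

Therefore, every bad edge has a vertex which is a critical value of the corresponding projection. These values form null sets, by Sard's theorem. The complements of the $W_i$, together with these null sets, cover $E_L$ and have the same volumes as the $S_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Proposition~\ref{prop:upper}. That proposition also gives the upper bound in (iii), since $\|U_\lambda\|\asymp\lambda^{-1/2}$ by~\eqref{eq:isometry}. For the lower bounds, let $D$ be a dense acyclic set and $L=\RR$ in (ii), and let $D=L=\{0\}$ in (iii). In (ii), choose any $G$ as in (iii). For finite $D'\subset D$, let $s_{D'}$ be the limit in Theorem~\ref{thm:spectrum}. We claim that
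\begin{equation}\label{eq:support}
\sup_{D'}\,|\{s_{D'}>0\}|\ge\cM_L .
\end{equation}

Let $p=q$, and let $m$ be a matching on the leaves in $D'$. By~\eqref{eq:spectrum} and~\eqref{eq:entropy}, for $t\le1$,
\[
\int m\log\frac{w^2}{t^2}\,d\mu\le\int\log\Bigl(1+\frac{s_{D'}^2}{t^2}\Bigr)du\le|\{s_{D'}>0\}|\log\frac1{t^2}+\int s_{D'}^2\,du .
\]
Letting $t\to0$ gives $\int m\,d\mu\le|\{s_{D'}>0\}|$. Lemmas~\ref{lem:konig} and~\ref{lem:clean} then give~\eqref{eq:support}. If $p<q$, then $|\{s_{D'}>0\}|=|\{\rho>0\}|$ is the volume of $\bigcup_{c\in D'}\pi_1(\Lambda_c)$. We apply Lemma~\ref{lem:clean} with $S_1=\bigcup_{c\in D}\pi_1(\Lambda_c)$ and obtain~\eqref{eq:support} again.

Now fix $0<u<\cM_L$, and choose $D'$ with $\int_u^\infty s_{D'}^2>0$. By Theorem~\ref{thm:spectrum}, for large $\lambda$, every kernel of rank at most $un_\lambda$ has distance at least $c\|U_\lambda\|\ge c'\lambda^{-1/2}$ from $U_\lambda$, with $c,c'>0$. This proves the lower bound in (iii). For (ii), a fixed multiple of $\sum_{c\in D'}G(\,\cdot-\lambda c)$ is band-limited and bounded by one, and $c'\lambda^{-1/2}\gg\lambda^{-N}$.

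It remains to see that $\cM_L>0$. If $p<q$, then $\pi_1(\Lambda_c)$ is open. If $p=q$, then every cover has volume at least $\mu(\Omega)$, for any simple set $\Omega\subset\Lambda_c$.
\end{proof}

\section{The cost of misalignment}\label{sec:cost}

This section evaluates the cover number in three situations. The statements about $\cM$ hold for every smooth $\Psi$, and Theorem~\ref{thm:main} turns them into ranks when $\Psi$ is acyclic.

We begin with a chart which nearly follows the leaves. As in~\cite{TT}, we separate the level coordinate from the fiber coordinates, which run along the leaves.

\begin{corollary}[A small defect]\label{cor:defect}
Let $\eta$ be smooth, and let $\delta\downarrow0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In the plane, let $y$ be the level coordinate and $\Psi=y+\delta\eta$. Then
\[
\cM_\RR=2\delta\int_{Q_1}\max_y|\partial_x\eta|\,dx+o(\delta).
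\]
\item In dimension $d\ge3$, let $x\in\RR$ be the level coordinate and $\Psi=x+\delta\eta$. Then $\cM_\RR=2|Q_1|+O(\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (ii), $\pi_1(E_\RR)=\{(x,\xi):|\xi|\le\max_y|\partial_x\Psi|\}$, which gives the result. In (i), the same set is a cover, which gives the upper bound.

For the lower bound, take any cover of volume $O(\delta)$, and let $S_1'=\{(x,\xi):(x,\delta\xi)\in S_1\}$. Since $|\partial_y\Psi|\ge1/2$, the edges whose column vertex lies in $S_2$ have Lebesgue measure at most $2|Q_1||S_2|=O(\delta)$. The map $e\mapsto(x,\tau\partial_x\eta)$ is a submersion where $\partial_x\eta\ne0$, and the image of these edges contains the open set
\[
Y=\{(x,\xi):x\in\operatorname{int}Q_1,\ |\xi|<\max_y|\partial_x\eta|\}.
\]
Thus, for compact $K\subset Y$, there is a bounded function $f\ge0$ on $E_\RR$, independent of $\delta$, whose push-forward has density at least one on $K$. Every edge over $K\setminus S_1'$ must be covered by $S_2$. Hence, $|K\setminus S_1'|=O(\delta)$, and $|S_1|\ge\delta(|K|-O(\delta))$. Finally, let $K$ exhaust $Y$.
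\end{proof}

Thus, in the plane, the rank is about $(\lambda\delta/\pi)\int\max_y|\partial_x\eta|\,dx$ when $\lambda\to\infty$ first. It is linear in the defect, and it measures the variation of the defect along the leaves. In higher dimensions, the rank for a generic defect tends to $(\lambda/\pi)|Q_1|$ as the defect shrinks, in the same order of limits. This is the number of degrees of freedom of a band-limited function on the whole level interval. Both conclusions differ from the logarithmic dependence which~\cite{TT} proves for defects smaller than the width of the profile.

Next, we consider a critical point, where the flow construction of~\cite{TT} breaks down.

\begin{corollary}[Alignment and peaks]\label{cor:peak}
Let $p=q=1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\cM_\RR=0$ if and only if $\Psi_x\Psi_y\equiv0$. If $\nabla\Psi\ne0$ on $Q$, this means that $\Psi$ depends on one coordinate only.
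\item If $\Psi\le0$ on $\partial Q$ and $\max\Psi=H>0$, then $\cM_\RR\ge2H$. Thus, in every acyclic chart, the worst-case rank is at least $(H/\pi-o(1))\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
By outer regularity and compactness, it suffices to consider covers by finitely many open boxes. Let $\ell_1(x)$ and $\ell_2(y)$ be the lengths of the fibers of $S_1$ and $S_2$. Since every $\tau\in[-1,1]$ is covered,
\begin{equation}\label{eq:fibers}
\frac{\ell_1(x)}{|\Psi_x|}+\frac{\ell_2(y)}{|\Psi_y|}\ge2\qquad\text{wherever }\Psi_x\Psi_y\ne0 .
\end{equation}

(i) If $\Psi_x\Psi_y\ne0$ somewhere, integrating~\eqref{eq:fibers} over a small square gives $\cM_\RR>0$. Otherwise, the zero-frequency sets form a cover. The last assertion follows from the connectedness of $Q$.

(ii) The argument is that of Alexandrov's maximum principle. Replace the $\ell_i$ by positive continuous majorants with almost the same integrals. Let $(x_0,y_0)$ be a maximum of $\Psi$. Put $F_1(x)=\pm\int_{x_0}^x\ell_1$, with the sign chosen so that $F_1\ge-\frac12\int\ell_1$, and define $F_2(y)$ likewise. Suppose that $2H>\int\ell_1+\int\ell_2$. Then, for $\kappa>1$ close to one, $\Psi-\kappa(F_1+F_2)$ is larger at $(x_0,y_0)$ than anywhere on $\partial Q$. At an interior maximum, $|\Psi_x|=\kappa\ell_1$ and $|\Psi_y|=\kappa\ell_2$, which contradicts~\eqref{eq:fibers}.
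\end{proof}

Finally, we apply Proposition~\ref{prop:generic} and Theorem~\ref{thm:main}(iii) to each of the $d-1$ tensor-train unfoldings.

\begin{corollary}[Tensor-train ranks of one front]\label{cor:tt}
Let $\Psi$ be generic on a box in $\RR^d$, and suppose that its zero leaf meets the box. Let $G$ and $\varepsilon_\lambda$ be as in Theorem~\ref{thm:main}(iii). Then the $k$th unfolding of $G(\lambda\Psi)$ has $\varepsilon_\lambda$-rank asymptotic to $\cM^{(k)}(\lambda/2\pi)^{\min(k,d-k)}$, where $\cM^{(k)}>0$ is the cover number of that leaf for this unfolding.
\end{corollary}

This is the order of the largest possible rank on a grid with $\lambda$ points in each direction. Thus, one curved front in a generic chart already has the full exponent, although its rank is one in a chart adapted to it.

\section{Discussion}\label{sec:discussion}

\paragraph{The design of a chart}
A diffeomorphism of the $x$ variables alone, or of the $y$ variables alone, acts on the vertices by a volume-preserving map. Thus, the cover number does not change under such a regrading of the mesh. This agrees with the finding of~\cite{TT} that the size and shape of cells do not decide the rank. The cover number depends only on $\Psi$ and its first derivatives. When $p=q$, it is not an integral along the front, because distant parts of a front can share rows or columns.

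\paragraph{The role of symmetry}
Acyclicity cannot simply be dropped. Let $\Psi=(x^2+y^2-1)/2$ on $[-2,2]^2$, so that almost every point of the zero leaf lies on a closed bolt of length four. The edges over the first and the third quadrant are pairwise disjoint and have total measure $2$, and the row vertices have volume $2$. Hence, $\cM_{\{0\}}=2$. However, the field is even in $x$ and in $y$, so its $\varepsilon$-rank equals that of one quadrant. By Proposition~\ref{prop:upper}, this is at most $(1+o(1))\lambda/2\pi$, half of the value in Theorem~\ref{thm:main}(iii). Thus, a chart can lower the rank by making a front symmetric, as well as by aligning it. In the plane, the limit of the singular values still exists in the presence of closed bolts (Remark~\ref{rem:cycles}), but~\eqref{eq:spectrum} need not hold.

\paragraph{Open problems}
(i) \emph{Symmetric foliations.} We do not know the limit of $R/n_\lambda$ for a general $\Psi$ with closed bolts. For analytic $\Psi$ in the plane, is it the cover number once repeated rows and columns are identified?

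(ii) \emph{Degenerate fronts.} If the matrix~\eqref{eq:bordered} has constant rank $k+1<p+1$, we expect ranks of order $\lambda^k$ for a single ridge, with a constant given by a reduced graph.

(iii) \emph{The best chart.} Corollary~\ref{cor:peak} bounds the least cover number at a peak from below. Its exact value is open.

\paragraph{Limitations}
We prove no rate of convergence in $\lambda$, and the chart may not depend on $\lambda$. In particular, Corollary~\ref{cor:defect} does not describe the transition at $\lambda\delta\approx1$. The results concern unfoldings of kernels, that is, grids which resolve the field, and they say nothing sharp about the CP rank. We report no numerical experiments.

\appendix
\section{Proofs}\label{app}

This appendix proves Proposition~\ref{prop:generic} and Lemmas~\ref{lem:moments} and~\ref{lem:tree}.

\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

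We use the jet and multijet transversality theorems~\cite[Ch.~II, \S4]{GG}. They state that, given a submanifold of the space of jets at $k$ distinct points, the jets of a residual set of functions are transversal to it. The $k$-tuples of points at which the jets lie in the submanifold then form a manifold of the same codimension. We impose countably many such conditions.

The $2$-jets of nonregular points form a proper algebraic set, defined without reference to the value of $\Psi$. It is a finite union of submanifolds of positive codimension. Transversality to these, and to their intersections with $\{\Psi=c\}$ for rational $c$, makes the nonregular points a null set in $Q$ and in each rational leaf. Transversality to $\{\Psi=c\}$ on each face gives the rest of (a).

Let $p=q$, and prescribe rational levels for the $2k$ points of a closed bolt. The points have $4kp$ coordinates. The levels impose $2k$ equations. Each of the $2k$ links imposes $p$ equations on the positions and $p-1$ on the directions. These equations are independent in the multijet space, since each $x_i$, $y_i$, and each of the nonzero vectors $\nabla_x\Psi(z_i)$, $\nabla_y\Psi(z_i)$ enters exactly one link. Their number is $2k+2k(2p-1)=4kp$. Hence, there are only countably many closed bolts.

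Let $p<q$. A column-linked pair on prescribed leaves has $2(p+q)$ coordinates and satisfies $2+q+(q-1)$ independent equations. Such pairs form a manifold of dimension $2p-1$. This is less than the dimension $p+q-1$ of a leaf, so its projection is null. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

The idea is that a backtracking step can be cancelled, while a word without backtracking has negligible trace.

\emph{Step 1: the graph is a forest.} Replace each vertex by its position and the line spanned by its frequency, and each edge $(z,\tau)$ by $z$. Distinct edges at a vertex have distinct points $z$. Thus, a cycle becomes a closed walk without backtracking in the new graph. Such a walk contains a cycle, that is, a closed bolt. The edges over closed bolts form a null set. Since $\Lambda$ is a countable union of simple sets, the vertices connected to these edges also form a null set.

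\emph{Step 2: a multilinear statement.} For $a_1,\dots,a_{2k}\in C_c^\infty(\Lambda)$, put $P=T_{a_1}T_{a_2}^*\cdots T_{a_{2k}}^*$. We prove by induction on $k$ that
\begin{equation}\label{eq:walks}
n_\lambda^{-1}\tr P\to\int_{\text{rows}}\ \sum\alpha_1(e_1)\overline{\alpha_2(e_2)}\cdots\overline{\alpha_{2k}(e_{2k})}\ dv ,
\end{equation}
where the sum is over the closed walks $e_1,\dots,e_{2k}$ from $v$. If all $a_i$ equal $a$, then the sum is the diagonal entry of $A^{2k}$ at $v$, and the lemma follows.

By a partition of unity, we may assume that each $a_i$ is supported in a simple set, and that any two cyclically consecutive supports are either disjoint or contained in a common simple set. Both sides of~\eqref{eq:walks} are invariant under a cyclic shift of the base vertex, with rows and columns exchanged for an odd shift. On the right, this holds because the maps $\pi_2\circ\pi_1^{-1}$ preserve volume.

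\emph{Step 3: a backtracking step.} Suppose that two consecutive supports, say the first two, lie in a common simple set. Then $e_1=e_2$ in every walk which contributes. By Lemma~\ref{lem:calculus}(iii), $T_{a_1}T_{a_2}^*\equiv\Op(f)$ with $f=(\alpha_1\overline{\alpha_2})\circ\pi_1^{-1}$. If $k=1$, both sides of~\eqref{eq:walks} give $\int f$. If $k>1$, then $\Op(f)T_{a_3}\equiv T_{(f\circ\pi_1)a_3}$, and the sum over walks changes in the same way. The induction hypothesis applies.

\emph{Step 4: no backtracking.} Suppose that all consecutive supports are disjoint. Let $Z$ be the set of row vertices from which a closed walk runs through the supports. It is compact, and it is null by Step~1. Hence, the right side of~\eqref{eq:walks} is zero.

Choose $f=1$ near $\pi_1(\supp a_1)$, so that $P\equiv\Op(f)P$. Write $f=f_0+\sum_lf_l$, where $\|f_0\|_{L^2}$ is as small as we like and the $f_l$ have small supports disjoint from $Z$. The pairs of endpoints of walks through the supports form a compact set, which meets the diagonal only over $Z$. Thus, we can arrange that $f_l'=1$ on $\supp f_l$ for a function $f'_l$ such that no walk leads from $\supp f_l$ to $\supp f_l'$. By Lemma~\ref{lem:calculus}(i) and (iv),
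\[
\tr\bigl(\Op(f_l)P\bigr)=\tr\bigl(\Op(f_l)P\Op(f_l')\bigr)+o(n_\lambda)=o(n_\lambda).
\]
Finally, $|\tr(\Op(f_0)P)|\le\|\Op(f_0)\|\,\|P\|\le Cn_\lambda\|f_0\|_{L^2}$. Hence, $\tr P=o(n_\lambda)$. \qed

\begin{remark}[Planar leaves with cycles]\label{rem:cycles}
If $p=q=1$, then~\eqref{eq:walks} holds without condition (b). Over a monotone arc $y=k(x)$, the substitution $\zeta=\tau(\Psi-c)/(k(x)-y)$ gives $T_a\equiv C_k\Op(\alpha\circ\pi_2^{-1})$, where $C_kf=|k'|^{1/2}f\circ k$. Hence, $P\equiv\Op(f)C_k$, where now $k$ is the composite map and $f(v)$ is the product of the weights along the walk from $v$. By the Riemann--Lebesgue lemma, $n_\lambda^{-1}\tr P$ tends to the integral of $f|k'|^{-1/2}$ over $\{k(x)=x\}$. At almost every fixed point, $k'=1$, so these are the walks which close. Therefore, by Step~1 of the proof of Theorem~\ref{thm:spectrum}, $s_\lambda$ converges under condition (a) alone, to the limit of the decreasing rearrangements of $N_a$ as $a\to a_0$.
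\end{remark}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

The idea is that the resolvent of a tree defines a matching, and that this matching is a critical point of a concave functional. Put $\omega_e=|\alpha(e)|^2/t^2$.

\emph{Step 1: concavity.} For a vertex with edge values $m_1,\dots,m_n$, put $m_0=1-\sum_{i\ge1}m_i$ and $\psi(m)=-m\log m+(1-m)\log(1-m)$. The \emph{vertex entropy} is
\[
S=\tfrac12\sum_{i\ge1}\psi(m_i)-m_0\log m_0
=\tfrac12\sum_{i\ge0}\psi(m_i)+\tfrac12\bigl[-m_0\log m_0-(1-m_0)\log(1-m_0)\bigr].
\]
The bracket is concave. The sum $\sum_{i\ge0}\psi(m_i)$ is concave on the simplex~\cite{Vontobel}, for the following reason. We have $\psi''(m)=-1/g(m)$, with $g(m)=m(1-m)/(1-2m)$. If all $m_i\le1/2$, there is nothing to prove. Suppose that $m_j>1/2$. The function $g$ is convex on $[0,1/2)$ and vanishes at zero, so $\sum_{i\ne j}g(m_i)\le g(1-m_j)=-g(m_j)$. For $\sum_i\delta_i=0$, the Cauchy--Schwarz inequality gives $\delta_j^2\le-g(m_j)\sum_{i\ne j}\delta_i^2/g(m_i)$. That is, $\sum_i\psi''(m_i)\delta_i^2\le0$.

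Thus, $S$ is concave. It vanishes at the corners of the simplex, so $S\ge0$. By~\eqref{eq:transport},
\begin{equation}\label{eq:local}
\cB^a_t(m)=\int\Phi_v(m)\,dv,\qquad\Phi_v(m)=S_v(m)+\tfrac12\sum_{e\ni v}m(e)\log\omega_e ,
\end{equation}
with the integral over rows and columns. The same identity with $w$ in place of $|\alpha|$ gives~\eqref{eq:entropy}.

\emph{Step 2: the matching of the resolvent.} On a component which is a tree, let $\gamma_v$ be the diagonal entry of $t^2(t^2+A^2)^{-1}$ at $v$. For an edge $e=vv'$, let $\gamma_{v\to v'}$ be the same quantity after $e$ is deleted. The tree is bipartite, so the diagonal entry of $(A-it)^{-1}$ is $i\gamma_v/t$. The Schur complement formula gives
\[
\frac1{\gamma_v}=1+\sum_{e=vv'}\omega_e\gamma_{v'\to v},\qquad
\frac1{\gamma_v}=\frac1{\gamma_{v\to v'}}+\omega_e\gamma_{v'\to v}.
\]
All these quantities are measurable, at most one, and bounded away from zero. Put $Y_e=\omega_e\gamma_{v\to v'}\gamma_{v'\to v}$, so that $\gamma_v=\gamma_{v\to v'}/(1+Y_e)$. Define $m^*(e)=Y_e/(1+Y_e)=\omega_e\gamma_v\gamma_{v'\to v}$. Then
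\begin{equation}\label{eq:cavity}
\bar m^*(v)=1-\gamma_v,\qquad m^*(e)\bigl(1-m^*(e)\bigr)=\omega_e\gamma_v\gamma_{v'} .
\end{equation}
In particular, $m^*$ is a matching, and $m^*\le\omega$.

\emph{Step 3: optimality.} By~\eqref{eq:cavity}, the derivative of $\Phi_v$ at $m^*$ with respect to $m(e)$, $e=vv'$, is
\[
\tfrac12\log\frac{\omega_e}{m^*(e)(1-m^*(e))}+\log\gamma_v=\tfrac12\log\frac{\gamma_v}{\gamma_{v'}} .
\]
By concavity, every matching $m$ satisfies
\[
\Phi_v(m)\le\Phi_v(m^*)+\tfrac12\sum_{e=vv'}\bigl(m(e)-m^*(e)\bigr)\log\frac{\gamma_v}{\gamma_{v'}} .
\]
The summand is bounded, and it changes sign when $v$ and $v'$ are exchanged. Hence, its integral over all vertices vanishes, by~\eqref{eq:transport}. By~\eqref{eq:local}, $m^*$ maximizes $\cB_t^a$.

\emph{Step 4: the value.} As a function of $\kappa=\log(1/t^2)$, the maximum $\cB^a_t(m^*)$ is a supremum of affine functions. It has the subgradient
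\[
\int m^*\,d\mu=\int_{\text{rows}}(1-\gamma_v)\,dv=\int\frac{\sigma^2}{\sigma^2+t^2}\,dN_a(\sigma).
\]
This is also the derivative of $\int\log(1+\sigma^2/t^2)\,dN_a$ in $\kappa$, so the two functions differ by a constant. Finally, we use $m\log(\omega/m)\le\omega$, $-(1-\bar m)\log(1-\bar m)\le\bar m$, and $m^*\le\omega$ to obtain
\[
0=\cB_t^a(0)\le\cB^a_t(m^*)\le3\int\omega\,d\mu .
\]
Thus, both functions tend to zero as $t\to\infty$, and the constant is zero. \qed

\end{document}
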